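# Log-Concavity and Modes of Isotropic Pearson Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pearson random walk in $\mathbb R^d$ is a sum of steps with given lengths and independent uniform directions. We consider summable deterministic lengths. For every $d\ge3$ and at least two steps, we prove that the distance from the origin has a log-concave density. The density of the position behaves differently: for $4\le d\le 8$ it can have more than one peak as a function of the radius. We prove that, above an absolute but non-explicit dimension, it has exactly one peak for every walk with at least three steps, and we locate this peak. In these dimensions the walk with lengths $1,\lambda,\lambda^2,\dots$ undergoes the continuous transition observed numerically by Serino and Redner, and the critical ratio tends to $1/\sqrt2$.

## 1. Introduction

Pearson (1905) asked for the law of the distance reached by a walker who chooses a new uniform direction at each step. We consider
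$$\mathbf S_\ell:=\sum_{i\ge1}\ell_i\mathbf U_i,$$
where the $\mathbf U_i$ are independent and uniform on the unit sphere of $\mathbb R^d$, and $\ell$ is a finite or summable sequence of non-negative lengths. Two densities describe this walk: the density $f_\ell(|\mathbf x|)$ of the position, and the density $p_\ell(r)\propto r^{d-1}f_\ell(r)$ of the distance. We ask how many peaks they can have when the lengths are arbitrary, and where the peaks lie. The question comes from the following case.

**Example 1.1** (Serino and Redner, 2010). Let $\ell_i=\lambda^{i-1}$ with $0<\lambda<1$. Numerical Fourier inversion indicates that the maximum of $f_\ell$ moves to the origin when $\lambda$ passes a critical value. In the plane the maximum jumps, while for $d>2$ the computations show a single peak which reaches the origin continuously. On the other hand, Bignamini, Casini and Martinelli (2026) prove that, for finitely many steps, $|\mathbf S_\ell|\to(\sum\ell_i^2)^{1/2}$ as $d\to\infty$. In their Example 6.3 they remark that the low-dimensional conclusions about modes are then lost. We shall see that in high dimension the transition is absent from $p_\ell$ but persists in $f_\ell$.

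Exact formulas and regularity results for unit steps are given by Borwein, Straub and Vignat (2016). Central limit theorems for the distance in high dimension, with i.i.d. lengths, are proved by Kabluchko and Marynych (2024), and Rador (2006) develops a $1/d$ expansion for shrinking steps. Such limit results do not count peaks, and the peak of $f_\ell$ typically lies far in the lower tail of the distance.

The closest result on shape concerns $d=3$. There the diagonals of a closed random polygon are uniformly distributed on a convex polytope (Kapovich and Millson, 1996; Cantarella and Shonkwiler, 2016), and log-concavity of $p_\ell$ follows from the Brunn–Minkowski inequality. We borrow their decomposition into triangles, although for $d>3$ the diagonals are no longer uniform. For log-concavity in the limiting case of one step plus a Gaussian vector, see Yu (2011) and its references.

In Section 4 we prove that, for $d\ge3$, log-concavity of $r^{(d-1)/2}f(r)$ is preserved by convolution of radial densities. Hence $p_\ell$ is log-concave whenever there are at least two steps. Neither the dimension $3$ nor the exponent $(d-1)/2$ can be lowered.

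In Section 5 we use this to prove that there is an absolute constant $d_0$ with the following property. If $d\ge d_0$, $\ell_1\ge\ell_2\ge\cdots$ and $\ell_3>0$, then $f_\ell$ has exactly one peak, at a radius $r_*$ satisfying
$$r_*^2=\Big(\ell_1^2-\sum_{i\ge2}\ell_i^2\Big)_++O\Big(d^{-1/2}\sum_i\ell_i^2\Big).$$

Section 6 treats shrinking steps and Dirichlet lengths with parameters at least $(d+1)/2$. It also shows that the single-peak property fails for $4\le d\le8$, so that $d_0\ge9$. We do not compute $d_0$, and we leave open the unimodality of $f_\ell$ for $d=3$ and for $9\le d<d_0$.

## 2. Notation

We set
$$\kappa:=\frac{d-1}2,\qquad k:=\frac{d-3}2,\qquad b:=\frac d2,$$
and denote by $\omega$ the area of the unit sphere. A coordinate $T$ of $\mathbf U_1$ has density $g(t)=c_d(1-t^2)^k$ on $(-1,1)$. Here and below, $c_d$ is a positive constant depending only on $d$, and $C$ is an absolute constant. Both may change from line to line. The symbol $o(1)$ refers to $d\to\infty$. Both $o(1)$ and the phrase "for large $d$" are always **uniform in the lengths and in their number**.

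If a random vector $\mathbf X$ has density $f_{\mathbf X}(|\mathbf x|)$, we write
$$p_{\mathbf X}(r):=\omega r^{d-1}f_{\mathbf X}(r),\qquad q_{\mathbf X}(r):=r^\kappa f_{\mathbf X}(r).$$
For $\mathbf X=\mathbf S_\ell$ we use the subscript $\ell$. The radial Laplacian is $\Delta f=f''+(d-1)f'/r$, and $\gamma$ is the standard Gaussian density on $\mathbb R$.

We use the theorem of Prékopa (1973): if $F(u,v)$ is log-concave on a product of Euclidean spaces, then $u\mapsto\int F(u,v)\,dv$ is log-concave.

## 3. Properties of the two-step walk

Let $V(x,y,z)$ be the density of $y\mathbf U_1+z\mathbf U_2$ at a point of norm $x$. The squared norm of this sum is distributed as $y^2+z^2+2yzT$, which gives the classical formula (see Kingman, 1963)
$$V(x,y,z)=c_d\frac{D^k}{(xyz)^{d-2}},\qquad D:=4x^2y^2-(x^2+y^2-z^2)^2. \tag{1}$$
It holds when $x,y,z$ are the sides of a non-degenerate triangle, and $V=0$ otherwise. The polynomial $D$ is symmetric, being $16$ times the squared area.

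**Proposition 3.1.** *For $d\ge3$, the function $W(x,y,z):=(xyz)^\kappa V(x,y,z)$ is log-concave on $(0,\infty)^3$.*

*Proof.* On the convex cone of triangles, $W=c_d(D/xyz)^k$. Use the linear coordinates $a_1=y+z-x$, $a_2=x+z-y$, $a_3=x+y-z$, and let $s=a_1+a_2+a_3$. Heron's formula reads $D=sa_1a_2a_3$, so
$$\Phi:=\frac{8xyz}{D}=\frac1{a_1}+\frac1{a_2}+\frac1{a_3}-\frac1s .$$
It suffices to show that $\Phi$ is log-convex. For $t\in\mathbb R^3$ put $\bar t=\sum a_it_i/s$, and define
$$B(t,t'):=\sum_i\frac{t_it_i'}{a_i}-\frac{\bar t\,\bar t'}s .$$
This form is positive semidefinite, because $\bar t^{\,2}/s\le\max_i t_i^2/s\le\sum t_i^2/a_i$. Let $\mathbf 1=(1,1,1)$. Along the line $\varepsilon\mapsto(a_i(1+\varepsilon t_i))_i$, at $\varepsilon=0$,
$$\Phi=B(\mathbf 1,\mathbf 1),\qquad \Phi'=-B(\mathbf 1,t),\qquad \Phi''=2B(t,t).$$
The Cauchy–Schwarz inequality gives $\Phi\Phi''\ge2(\Phi')^2$. ∎

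**Proposition 3.2.** *Let $d\ge3$.*

1. *For fixed $z$ and fixed $x^2+y^2$, the quantity $xyV(x,y,z)$ is a non-decreasing function of $xy$.*
2. *If $y\le z$ and $V(x,y,z)>0$, then $y\,\partial_y\log(yV)\ge-2ky^2/z^2$.*

*Proof.* The first statement follows from
$$xyV=c_dz^{2-d}\Big(4-\frac{(x^2+y^2-z^2)^2}{x^2y^2}\Big)_+^k.$$
For the second, put $u=(z^2-x^2)^2$. Then $D=y^2(2z^2+2x^2-y^2)-u\ge y^2z^2-u$, so $y^2D\ge z^2(y^4-u)$. Differentiation gives $y\,\partial_y\log(yV)=-2k(y^4-u)/D$, and the bound follows. ∎

## 4. Log-concavity results for the distance

**Definition 4.1.** A rotation-invariant random vector $\mathbf X$ belongs to the class $\mathcal C_d$ if either $|\mathbf X|$ is a positive constant, or $\mathbf X$ has a density and $q_{\mathbf X}$ is log-concave on $(0,\infty)$.

In the second case $p_{\mathbf X}=\omega r^\kappa q_{\mathbf X}$ is also log-concave, and $q_{\mathbf X}$ is bounded and integrable. Uniform vectors in centred balls belong to $\mathcal C_d$.

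**Theorem 4.2.** *Let $d\ge3$.*

1. *If $\mathbf X,\mathbf Y\in\mathcal C_d$ are independent, then $\mathbf X+\mathbf Y\in\mathcal C_d$.*
2. *If $\ell$ is summable and has at least two positive entries, then $q_\ell$ and $p_\ell$ are log-concave.*
3. *For $n\ge2$, the function $W_n(r,\ell):=(r\ell_1\cdots\ell_n)^\kappa f_\ell(r)$ is jointly log-concave on $(0,\infty)^{n+1}$.*

*Proof.* Suppose that both vectors have densities. Conditioning on their norms gives
$$q_{\mathbf X+\mathbf Y}(r)=\omega^2\int_0^\infty\!\!\int_0^\infty W(r,x,y)\,q_{\mathbf X}(x)\,q_{\mathbf Y}(y)\,dx\,dy .$$
The integral is finite, since $W(r,x,y)\le c_dr^k$. It is log-concave by Proposition 3.1 and Prékopa's theorem. If a norm is constant, the same argument applies without the corresponding integration. This proves 1.

Statement 3 follows in the same way from $W_2=W$ and
$$W_n(r,\ell_1,\dots,\ell_n)=\omega\int_0^\infty W(r,y,\ell_n)\,W_{n-1}(y,\ell_1,\dots,\ell_{n-1})\,dy .$$

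It remains to prove 2 for infinitely many positive lengths. The characteristic function of one step is $O(|\mathbf u|^{-\kappa})$, so a product of four of them is integrable on $\mathbb R^d$. By dominated convergence, the densities of the partial sums converge uniformly. Log-concavity passes to the limit. ∎

For $d=2$ and two unequal steps, (1) shows that $p_\ell$ is unbounded at both ends of its support. Thus the restriction $d\ge3$ is necessary, even for unimodality. The exponent is also optimal.

**Proposition 4.3.** *If $d\ge3$ and $\alpha<\kappa$, then $r^\alpha f_\ell(r)$ fails to be log-concave for some finite $\ell$.*

*Proof.* Suppose otherwise. Take one step of length $a$ and $n$ steps of length $\sqrt{d/n}$. Letting $n\to\infty$, the classical local limit theorem shows that $r^\alpha e^{-r^2/2}\,\mathbb E[e^{arT}]$ is log-concave. Put $r=u/a$ and let $a\to\infty$. Then $u^\alpha e^{-u}\mathbb E[e^{uT}]$ is log-concave.

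This function is asymptotic to $c_du^{\alpha-\kappa}$ as $u\to\infty$. That is impossible, since a log-concave function which tends to zero does so at least exponentially. ∎

We shall need the following consequence of Definition 4.1.

**Lemma 4.4.** *Let $\mathbf X\in\mathcal C_d$ have a density, and let $\mu>0$ be the mode of $p_{\mathbf X}$. Then*
$$p_{\mathbf X}(r)=w(r)\,r^\kappa e^{-\kappa r/\mu}, \tag{2}$$
*where $w$ is non-decreasing on $(0,\mu)$ and non-increasing on $(\mu,\infty)$. Moreover, for each fixed $i\in\mathbb Z$, we have $\mathbb E|\mathbf X|^i=(1+o(1))\mu^i$, uniformly in $\mathbf X$.*

*Proof.* The function $w$ defined by (2) is log-concave. The factor $r^\kappa e^{-\kappa r/\mu}$ has zero derivative at $\mu$, so $\mu$ is also a mode of $w$.

Let $Z$ have density proportional to $r^\kappa e^{-\kappa r}$. On each of $(0,1)$ and $(1,\infty)$, the functions $|r^i-1|$ and $w(\mu r)$ are monotone in opposite directions. Chebyshev's integral inequality on these two intervals gives
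$$\mathbb E\big|(|\mathbf X|/\mu)^i-1\big|\le\frac{\mathbb E|Z^i-1|}{\min\{\mathbb P(Z<1),\mathbb P(Z>1)\}} .$$
As $d\to\infty$, the numerator tends to $0$ and the denominator to $1/2$. ∎

## 5. Results for the position in high dimension

Throughout this section $d$ is large, and we work under the following assumption.

**Hypothesis 5.1.** The sequence $\ell$ is deterministic, non-negative, summable and non-increasing, and $\ell_2>0$.

Quantities attached to an unordered sequence refer to its rearrangement. We put
$$m:=\sum_i\ell_i^2,\qquad \sigma^2:=m-\ell_1^2,\qquad \tau^2:=\frac4d\sum_{i<j}\ell_i^2\ell_j^2=\frac2d\Big(m^2-\sum_i\ell_i^4\Big).$$
Since $\ell_1^4\le\sum\ell_i^4\le m\ell_1^2$, we have
$$\frac{2m\sigma^2}d\le\tau^2\le\frac{4m\sigma^2}d,\qquad \tau^2\le\frac{2m^2}d. \tag{3}$$
The support of $|\mathbf S_\ell|$ is $[r_-,r_+]$, where $r_+=\sum\ell_i$ and $r_-=(2\ell_1-r_+)_+$. By Theorem 4.2, $f_\ell>0$ on $(r_-,r_+)$.

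Our plan is to determine the sign of $\Delta f_\ell(r)$ for $r\ge\ell_1$. A symmetry between $r$ and the lengths then gives the sign for $r<\ell_1$.

To state this symmetry, let $\phi(u)=\mathbb E[e^{iuT}]$. Kluyver's formula (Watson, 1944, §13.48) gives $f_\ell(r)=V(r,\ell)$ and $\Delta f_\ell(r)=\Lambda(r,\ell)$, where
$$V(x):=\frac{\omega}{(2\pi)^d}\int_0^\infty u^{d-1}\prod_{i\ge0}\phi(x_iu)\,du,\qquad 
\Lambda(x):=-\frac{\omega}{(2\pi)^d}\int_0^\infty u^{d+1}\prod_{i\ge0}\phi(x_iu)\,du. \tag{4}$$
We use these integrals for summable sequences $x$ with at least three positive entries. Every derivative of $\phi$ is $O(u^{-\kappa})$. For large $d$, this justifies all the differentiations below and gives continuity with respect to the norm $\sum|x_i|$. The functions $V$ and $\Lambda$ are **symmetric in all their arguments**, and homogeneous of degrees $-d$ and $-d-2$.

We can also *merge* a group of positive entries $(x_i)_{i\in I}$, provided two positive entries remain outside it. This means replacing the group by the single random entry $Z=|\sum_{i\in I}x_i\mathbf U_i|$. If $\tilde x$ is the resulting sequence, then
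$$V(x)=\mathbb E[V(\tilde x)],\qquad \Lambda(x)=\mathbb E[\Lambda(\tilde x)]. \tag{5}$$
Indeed, $\prod_{i\in I}\phi(x_iu)=\mathbb E[\phi(Zu)]$, and Fubini's theorem applies because $\mathbb E[Z^{-\kappa}]<\infty$ by Theorem 4.2.

Finally, let $P(A)=\frac\omega2A^{b-1}f_\ell(\sqrt A)$ be the density of $|\mathbf S_\ell|^2$. The function $r\mapsto P(r^2)=\frac\omega2r^kq_\ell(r)$ is log-concave. A direct computation gives
$$\tfrac\omega2A^{b-1}\Delta f_\ell(\sqrt A)=4\,\mathcal LP(A),\qquad \mathcal L:=A\,\partial_A^2-(b-2)\,\partial_A. \tag{6}$$
We denote by $P_j$ the density of the squared distance when $\mathbf U_j$ is replaced by a uniform vector in the unit ball.

**Lemma 5.2.** *Assume Hypothesis 5.1. For $0\le i\le4$,*
$$\sup_z\big|\tau^{i+1}P^{(i)}(m+\tau z)-\gamma^{(i)}(z)\big|=o(1).$$
*The same holds for $P_j$, uniformly over all $j$ with $\ell_j^2\le m/2$.*

*Proof.* We first prove convergence in law, using a martingale decomposition as in Kabluchko and Marynych (2024). Let $R_n$ be the distance after $n$ steps and $m_n=\sum_{i\le n}\ell_i^2$. Then
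$$|\mathbf S_\ell|^2-m=\sum_{n\ge2}2\ell_nR_{n-1}T_n,$$
where $T_n$ is a copy of $T$ independent of the first $n-1$ steps. The summands are orthogonal, so $\operatorname{Var}(R_n^2)\le2m_n^2/d$. Hence $\mathbb E(R_n-\sqrt{m_n})^2\le2m_n/d$.

Replacing each $R_{n-1}$ by $\sqrt{m_{n-1}}$ therefore changes the sum by at most $\tau\sqrt{2/d}$ in $L^2$. The i.i.d. variables $\sqrt d\,T_n$ can be coupled, independently over $n$, with standard Gaussians at $L^2$ distance $o(1)$. Thus $(|\mathbf S_\ell|^2-m)/\tau$ is within $o(1)$ of a standard Gaussian in $L^2$.

For $P_j$, replace $\mathbf U_j$ by $\xi\mathbf U_j$, where $\xi^d$ is independent and uniform on $(0,1)$. The squared distance changes by
$$\ell_j^2(\xi^2-1)+2(\xi-1)\ell_j\langle\mathbf U_j,\mathbf S_\ell-\ell_j\mathbf U_j\rangle .$$
We have $\|1-\xi\|_{L^2}\le C/d$ and $\tau^2\ge4\ell_j^2(m-\ell_j^2)/d\ge4\ell_j^4/d$. The change is therefore $o(\tau)$ in $L^2$.

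Next we bound derivatives. In either walk, let $x$ and $y$ be the norms of the sums of the odd-numbered and even-numbered steps. These sums are independent and belong to $\mathcal C_d$, with $\mathbb E[x^2]\ge m/3$ and $\mathbb E[y^2]\ge\sigma^2/3$. The density of the squared distance is $\mathbb E[G(A)]$, where
$$G(A):=\frac{g(t)}{2xy},\qquad t:=\frac{A-x^2-y^2}{2xy}. \tag{7}$$
For $i\le5$, differentiating $g$ gives $\|g^{(i)}\|_\infty\le Cd^{(i+1)/2}$. By Lemma 4.4 and (3), the $i$-th derivative of the density is bounded by
$$Cd^{(i+1)/2}\,\mathbb E[(xy)^{-i-1}]\le C\tau^{-i-1}.$$

The standardized distribution function thus converges uniformly to the Gaussian one, and its first six derivatives are uniformly bounded. By the Landau–Kolmogorov interpolation inequality, its first five derivatives converge uniformly. ∎

Lemma 5.2 gives no information about signs in the tails. The next two lemmas supply it.

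**Lemma 5.3.** *There is an absolute constant $K\ge1$ such that, under Hypothesis 5.1 and for large $d$, we have $\Delta f_\ell(r)>0$ whenever $m+K\tau\le r^2<r_+^2$.*

*Proof.* Let $A=r^2\in[m,r_+^2)$. With the notation of (7), define $\mathbb E_A[\,\cdot\,]=\mathbb E[\,\cdot\,G(A)]/P(A)$. Where $G>0$,
$$\eta:=\frac{G'}G=-\frac{kt}{xy(1-t^2)},\qquad 
\frac{G''}G=\eta^2-\frac{k(1+t^2)}{2x^2y^2(1-t^2)^2}.$$
We have $1+t^2\le(1-t^2)^2+3t^2$. Also $x+y\ge r$, which gives $(xy)^{-2}\le2(x^{-2}+y^{-2})/A$. Hence, for $k\ge3$,
$$\frac{G''}{G}\ge\frac{\eta^2}2-\frac kA\,(x^{-2}+y^{-2}).$$
Taking $\mathbb E_A$ and using Jensen's inequality, we obtain
$$\frac{AP''}P\ge\frac12\Big(\frac{rP'}P\Big)^2-k\,\mathbb E_A[x^{-2}+y^{-2}]. \tag{8}$$

We claim that $\mathbb E_A[y^{-2}]\le C/\sigma^2$. This is clear if $y$ is constant. Otherwise, let $p$ be its density and $\mu$ its mode. By Lemma 4.4, $\sigma^2/4\le\mu^2\le2m\le2r^2$.

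Under $\mathbb E_A$, the conditional density of $y$ given $x$ is $\pi(y)\propto p(y)V(x,y,r)$. On $(0,\mu/4)$, the factor $V$ vanishes for $y\le|r-x|$ and is positive afterwards. Where it is positive, Proposition 3.2(2) gives
$$y\,\partial_y\log\big(y^{\kappa-2}e^{-\kappa y/\mu}V\big)\ge\kappa-3-\frac\kappa4-\frac k4>0 .$$
By (2), $y^{-2}\pi(y)$ is therefore non-decreasing on $(0,\mu/4)$. With $\delta=\mu/8$,
$$\int_0^\infty y^{-2}\pi(y)\,dy\le2\int_\delta^\infty y^{-2}\pi(y)\,dy\le2\delta^{-2}.$$
This proves the claim, and the same argument applies to $x$.

By (3), the term subtracted in (8) is at most $C_1m/\tau^2$, with $C_1$ absolute. Fix $K\ge1$ with $K^2>2C_1$. At $A=m+K\tau$, Lemma 5.2 gives
$$-\frac{rP'}{P}=(K+o(1))\frac{\sqrt m}\tau .$$
The left side is non-decreasing in $r$, because $P(r^2)$ is log-concave. Thus $P'<0<P''$ throughout the stated range, and (6) completes the proof. ∎

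**Lemma 5.4.** *Under Hypothesis 5.1 and for large $d$, we have $\Delta f_\ell(r)<0$ whenever $\ell_1^2\le r^2\le m-\tau$.*

*Proof.* **Step 1: the case $m\le13r^2$.** By scaling, take $r=1$, and write $f=f_\ell$, $q=q_\ell$. We shall prove
$$-(d-2)\le f'(1)/f(1)\le-1. \tag{9}$$
This says that $|q'(1)/q(1)|\le k$. Log-concavity of $q$ then gives
$$\frac{\Delta f(1)}{f(1)}=\frac{q''(1)}{q(1)}-\kappa k\le k^2-\kappa k<0 .$$

By Lemma 5.2, $P'(m-\tau)>0$. Since $P(r^2)$ is log-concave, $P'(1)>0$. This is the lower bound in (9).

For the upper bound, divide the positive steps into blocks. The first two steps, and each step with $\ell_i^2\ge1/16$, form blocks on their own. Group the others successively into blocks whose sum of squares lies in $[1/16,1/8]$, allowing one final block with a smaller sum. There are $N\le211$ blocks.

Let $x_1,\dots,x_N$ be the norms of the block sums, and let $x_0=1$. These variables are independent. Each $x_i$ is either a constant not exceeding $1$, or has a compactly supported density. In the latter case the density is non-increasing on $[1/2,\infty)$, by Lemma 4.4.

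Write $V=V(x_0,\dots,x_N)$ and $M_i=-\partial_i(x_iV)$. By (5),
$$\mathbb E[V]=f(1),\qquad \mathbb E[M_0]=-f(1)-f'(1).$$
All derivatives involved are bounded, because $x_0,x_1,x_2$ are fixed and positive. We also have
$$\sum_{i=0}^NM_i=(d-N-1)V,\qquad M_i\le x_i^2M_0\quad\text{if }x_i\le1. \tag{10}$$
The identity is Euler's relation. For the inequality, merge all entries other than $x_0$ and $x_i$. By Proposition 3.2(1), $x_0x_iV$ does not increase when $(x_0^2,x_i^2)$ is replaced by $(x_0^2+\varepsilon,x_i^2-\varepsilon)$ with $\varepsilon>0$. Differentiating at $\varepsilon=0$ gives the inequality.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi_i=\chi(x_i)$ if $x_i$ is random, and $\chi_i=0$ if it is constant. Define
$$\Theta:=1+\sum_{i=1}^N(1-\chi_i)x_i^2\in[1,N+1],\qquad \psi_i:=\chi_i/\Theta .$$
By (10), $\Theta M_0\ge M_0+\sum_{i\ge1}(1-\chi_i)M_i$. Therefore
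$$M_0\ge\frac{d-N-1}{N+1}\,V-\sum_{i=1}^N\psi_iM_i. \tag{11}$$

For random $x_i$, write
$$\psi_iM_i=x_iV\,\partial_i\psi_i-\partial_i(\psi_ix_iV).$$
The first term is at most $CV$, since $\partial_i\psi_i$ is bounded and vanishes for $x_i\ge1$. The function $\psi_ix_iV$ is non-negative and vanishes for $x_i\le1/2$, while the density of $x_i$ is non-increasing beyond $1/2$. Integration by parts in $x_i$ thus gives $\mathbb E[\partial_i(\psi_ix_iV)]\ge0$.

Hence $\mathbb E[\psi_iM_i]\le Cf(1)$, and (11) yields $\mathbb E[M_0]\ge(d/212-C)f(1)>0$. This proves (9).

**Step 2: the case $m>13r^2$.** It suffices to prove that, for every non-zero summable $x$,
$$3\max_ix_i^2\le\sum_ix_i^2\quad\Longrightarrow\quad\Lambda(x)<0. \tag{12}$$
Let $x_0$ be the largest entry, and let $m$ be the sum of the squares of the others. Then $x_0^2\le m/2\le m-\tau$. Thus Step 1 proves (12) if $m\le13x_0^2$, and in particular if there are at most $14$ positive entries.

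If $m>13x_0^2$ and $x$ is finite, merge two positive entries other than $x_0$. The new sequence has maximum at most $2x_0$ and sum of squares at least $12x_0^2$. It satisfies the assumption of (12), so (5) and induction on the number of positive entries apply.

If $m>13x_0^2$ and $x$ is infinite, merge a tail whose entries sum to at most $x_0$. The result is a finite sequence satisfying the assumption of (12), and (5) applies again. ∎

**Proposition 5.5.** *Assume Hypothesis 5.1. For large $d$ there is $\rho(\ell)\in(\ell_1,r_+)$ such that $\Delta f_\ell<0$ on $[\ell_1,\rho(\ell))$ and $\Delta f_\ell>0$ on $(\rho(\ell),r_+)$. The function $\rho$ is continuous, is strictly increasing in each length, and satisfies*
$$-o(1)\le\frac{\rho(\ell)^2-m}\tau\le2. \tag{13}$$

*Proof.* Regard $Q:=\mathcal LP$ as a function of $A$ and of the variables $s_j=\ell_j^2$. By (6), it has the sign of $\Delta f_\ell(\sqrt A)$.

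If $\phi_*$ is the radial characteristic function of the unit ball, then $\partial_s\phi(\sqrt s\,u)=-\frac{u^2}{2d}\phi_*(\sqrt s\,u)$. It follows from (4) and (6) that
$$\partial_{s_j}Q=\frac1b\,\mathcal L^2P_j,\qquad \mathcal L^2=A^2\partial_A^4-2(b-3)A\,\partial_A^3+(b-2)(b-3)\,\partial_A^2 .$$

Write $A=m+\tau z$, and set
$$\beta:=b\tau/m,\qquad h:=z^2+\beta z-1 .$$
The parameter $\beta$ need not stay bounded as $d$ grows, so we keep it in the error terms. For $|z|\le K$, Lemma 5.2 gives
$$Q=\frac{m\gamma(z)}{\tau^3}\big[h+o(1+\beta)\big], \tag{14}$$
$$\partial_AQ=\frac{m\gamma(z)}{\tau^4}\big[2z+\beta-zh+o(1+\beta)\big], \tag{15}$$
$$\partial_{s_j}Q=\frac{m^2\gamma(z)}{b\tau^5}\big[h^2-4h-2-\beta^2+o(1+\beta^2)\big]\qquad\text{if }s_j\le m/2. \tag{16}$$

*Existence and uniqueness.* By (3), the point $r=\ell_1$ corresponds to $z=-\sigma^2/\tau\in[-\beta,-\beta/2]$. Consider any $r\ge\ell_1$ with $z\le-\beta/2$. If $z\le-1$, then $Q<0$ by Lemma 5.4. If $z>-1$, then $\beta<2$ and $h\le-1$, so $Q<0$ by (14). In particular, $\Delta f_\ell(\ell_1)<0$.

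The point $z=K$ is interior to the support by Lemma 5.2, and $Q>0$ there by Lemma 5.3. Thus $\Delta f_\ell$ has a zero in $(\ell_1,r_+)$. Every such zero satisfies $-1<z<K$ and $2z+\beta>0$.

At such a zero, (14) gives $h=o(1+\beta)$. Since $(2z+\beta)^2=\beta^2+4+4h$, formula (15) becomes
$$\partial_AQ=(1+o(1))\frac{m\gamma(z)}{\tau^4}\sqrt{\beta^2+4}>0 .$$
Every zero is therefore an upward crossing, so there is exactly one. Continuity of $\rho$ follows from continuity of $\Lambda$.

Let $z_\pm=(-\beta\pm\sqrt{\beta^2+4})/2$ be the roots of $h$. At the zero, $z-z_+=h/(z-z_-)=o(1)$. Since $0<z_+<1$, this proves (13).

*Monotonicity.* At the zero, (16) gives
$$\partial_{s_j}Q=-(1+o(1))\frac{m^2\gamma(z)}{b\tau^5}(2+\beta^2)<0\qquad\text{if }s_j\le m/2 .$$
The only remaining case is $j=1$ with $\sigma^2<m/2$. The function $Q$ is homogeneous in $(A,s_1,s_2,\dots)$ and vanishes at the point considered. Euler's relation therefore gives
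$$s_1\partial_{s_1}Q=-\frac{m^2\gamma(z)}{\tau^4}\Big[(1+o(1))\sqrt{\beta^2+4}-(1+o(1))\frac{\sigma^2}{b\tau}(2+\beta^2)\Big].$$
The bracket is positive, because
$$\frac{\sigma^2}{b\tau}(2+\beta^2)\le\frac{2\beta}b+\frac{\beta\sigma^2}m\le\Big(\frac12+o(1)\Big)\beta .$$
By the implicit function theorem, $\rho$ is strictly increasing in every length. ∎

We can now describe the density of the position.

**Theorem 5.6.** *There is an absolute constant $d_0$ such that the following holds for every $d\ge d_0$ and every $\ell$ satisfying Hypothesis 5.1 with $\ell_3>0$. Write $\ell'=(\ell_2,\ell_3,\dots)$.*

1. *There is $r_*\in[r_-,r_+)$ such that $f_\ell'>0$ on $(r_-,r_*)$ and $f_\ell'<0$ on $(r_*,r_+)$.*
2. *We have $r_*=0$ if and only if $\ell_1\le\rho(\ell')$. This threshold satisfies $|\rho(\ell')^2-\sigma^2|\le3\sigma^2/\sqrt d$.*
3. *We have $\big|r_*^2-(\ell_1^2-\sigma^2)_+\big|\le8\sigma\sqrt{m/d}$.*

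*Proof.* By the symmetry of (4),
$$f_\ell(r)=f_{(r,\ell')}(\ell_1),\qquad \Delta f_\ell(r)=\Delta f_{(r,\ell')}(\ell_1). \tag{17}$$
For $r_-<r\le\ell_1$, Proposition 5.5 thus shows that $\Delta f_\ell(r)$ has the sign of $\ell_1-\rho(r,\ell')$. This expression is continuous and strictly decreasing in $r$. Put
$$r_1:=\inf\{r\ge0:\rho(r,\ell')>\ell_1\}<\ell_1 .$$
Then $r_1=0$ exactly when $\ell_1\le\rho(\ell')$. Since $\rho(r,\ell')<r+\sum_{i\ge2}\ell_i$, either $r_1=r_-=0$ or $r_1>r_-$.

Applying Proposition 5.5 also to $\ell$, we find that $\Delta f_\ell$ is positive on $(r_-,r_1)$, negative on $(r_1,\rho(\ell))$, and positive on $(\rho(\ell),r_+)$.

Since $\ell_3>0$, the density of $\mathbf S_\ell$ is $C^2$ on $\mathbb R^d$. Hence $J(r):=r^{d-1}f_\ell'(r)$ vanishes at $r_-$ and $r_+$, and $J'=r^{d-1}\Delta f_\ell$. It follows that $J$ is positive on $(r_-,r_1]$, strictly decreasing on $[r_1,\rho(\ell)]$, and negative on $[\rho(\ell),r_+)$. This proves 1, with $r_1\le r_*<\rho(\ell)$. It also shows that $r_*=0$ exactly when $r_1=0$. Statement 2 now follows from (3) and (13), applied to $\ell'$.

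To prove 3, let $r_0^2=(\ell_1^2-\sigma^2)_+$, and let $\tau_r$ be the value of $\tau$ for the sequence $(r,\ell')$. Then $\tau_r^2=\tau_0^2+4r^2\sigma^2/d$ increases with $r$. Since $r_*^2\le2m$ and $\tau_0^2\le2\sigma^4/d$, we have $\tau_{r_*}\le4\sigma\sqrt{m/d}$.

Because $r_*\ge r_1$, (13) gives
$$\ell_1^2\le\rho(r_*,\ell')^2\le r_*^2+\sigma^2+2\tau_{r_*}.$$
Thus $r_*^2\ge r_0^2-2\tau_{r_*}$.

For the opposite bound, suppose that $r_*>r_0$. By (17) and Lemma 5.2,
$$f_\ell(r)=\frac{2\ell_1^{2-d}}{\omega\tau_r}\big(\gamma(z_r)+o(1)\big),\qquad z_r:=\frac{\ell_1^2-r^2-\sigma^2}{\tau_r}.$$
If $r_0>0$, then $z_{r_0}=0$. If $r_0=0$, then $\rho(\ell')<\ell_1\le\sigma$, and (13) gives $z_{r_0}=o(1)$. Since $f_\ell(r_*)\ge f_\ell(r_0)$ and $\tau_{r_*}\ge\tau_{r_0}$, we obtain $\gamma(z_{r_*})\ge\gamma(0)-o(1)$. Hence $|z_{r_*}|\le1$, and $r_*^2\le r_0^2+\tau_{r_*}$. ∎

## 6. Examples

**Example 6.1** (Shrinking steps). Let $d\ge d_0$ and $\ell_i=\lambda^{i-1}$, as in Example 1.1. By Theorem 5.6, $f_\ell$ has a single peak $r_*(\lambda)$ for every $\lambda\in(0,1)$, and
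$$\Big|r_*(\lambda)^2-\frac{(1-2\lambda^2)_+}{1-\lambda^2}\Big|\le\frac{8\lambda}{(1-\lambda^2)\sqrt d}.$$

By Proposition 5.5, the function $\lambda\mapsto\rho(\lambda,\lambda^2,\dots)$ is continuous and increases strictly from $0$ to $\infty$. It therefore equals $1$ at a unique point $\lambda_c(d)$. Theorem 5.6(2) gives
$$r_*(\lambda)=0\iff\lambda\ge\lambda_c(d),\qquad \lambda_c(d)=\frac1{\sqrt2}+O(d^{-1/2}).$$

The density is jointly continuous in $(r,\lambda)$, its support is locally bounded in $\lambda$, and its maximizing radius is unique. Hence $r_*(\lambda)$ is continuous. This proves, for $d\ge d_0$, the single peak and the continuous transition reported by Serino and Redner (2010). In contrast, $p_\ell$ is log-concave with a positive mode for every $\lambda$ and every $d\ge3$.

**Example 6.2** (More than one peak for $4\le d\le8$). Take $\ell=(R+a,R,1)$, with $0<a<1$ and $R$ large. Then
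$$f_\ell(r)=\mathbb E\,V\Big(\sqrt{(R+a)^2+r^2+2r(R+a)T},\,R,\,1\Big).$$
The square root equals $R+a+rT+O(1/R)$. By (1), as $R\to\infty$,
$$c_dR^{d-1}f_\ell(r)\longrightarrow H_a(r):=\mathbb E[g(a+rT)]$$
locally uniformly in $r$. Near $r=0$,
$$H_a(r)=g(a)+\frac{g''(a)}{2d}r^2+\frac{g^{(4)}(a)}{8d(d+2)}r^4+O(r^6),$$
and $g''(a)$ has the sign of $(d-4)a^2-1$.

We first choose $a_0\le1$ and $r''>0$ with $H_{a_0}(r'')>H_{a_0}(0)$.

- For $d=4,5$, take $a_0=r''=1$. Then $H_1(0)=0<H_1(1)$.
- For $d=6,7,8$, take $a_0=(d-4)^{-1/2}$. Then $g''(a_0)=0$ and $g^{(4)}(a_0)=c_d\,k(k-1)(3-k)>0$, so any small $r''$ works.

Now fix $a$ slightly smaller than $a_0$. By continuity, $H_a(r'')>H_a(0)$. Since $g''(a)<0$, there is also $r'\in(0,r'')$ with $H_a(r')<H_a(0)$. For large $R$ we conclude that
$$f_\ell(r')<f_\ell(0)<f_\ell(r''),\qquad 0<r'<r''.$$
Thus $f_\ell$ is not unimodal, and Theorem 5.6 requires $d_0\ge9$. These lengths are not geometric, so the example does not contradict the computations in Example 1.1.

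**Example 6.3** (Dirichlet lengths). Let $d\ge3$ and $n\ge2$. Let the lengths $\mathbf L$ be independent of the directions, with Dirichlet distribution of parameters $\alpha_1,\dots,\alpha_n\ge(d+1)/2$. Integrating over the simplex, we have
$$q_{\mathbf S_{\mathbf L}}(r)\propto\int W_n(r,\ell)\prod_{i=1}^n\ell_i^{\alpha_i-1-\kappa}\,d\ell .$$
The exponents are non-negative. Theorem 4.2(3) and Prékopa's theorem therefore show that $\mathbf S_{\mathbf L}\in\mathcal C_d$, so the distance has a log-concave density. This covers the parameters $\alpha_i=d-1$ studied by Le Caër (2010), as well as unequal parameters.

Some growth of the parameters with $d$ is necessary. For $n=2$ and fixed $\alpha_1=\alpha_2$, the distance converges in law to $|\mathbf L|$ (Bignamini, Casini and Martinelli, 2026, Example 1.1). The density of $|\mathbf L|$ is unbounded near $1/\sqrt2$, and hence is not log-concave. Since log-concavity is preserved by weak limits, it fails for the distance in all sufficiently large dimensions.
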